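# Beyond the Nash Equilibrium Barrier on Every Ring

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Learning players can do far better than any Nash equilibrium predicts. Kleinberg, Ligett, Piliouras and Tardos proved this for a three-player cyclic matching pennies game with payoff parameter $M\ge 7$: the replicator dynamics converges globally to a best-response cycle of optimal social welfare. Recent work shows that such cycles are locally attracting in much greater generality, but does not say whether play ever comes near them.

We prove global convergence for every ring of $n\ge3$ players with two strategies each and no weakly dominant strategies. The players may have different payoffs, steep regularizers and learning rates. They may learn in continuous time or in discrete steps of any bounded size. From almost every starting point, play converges to the best-response cycle of length $2n$ if the game has no pure equilibrium, and to a pure equilibrium otherwise. For the replicator dynamics and for multiplicative weights, convergence is exponentially fast. In cyclic matching pennies, welfare therefore tends to the optimum for every $n\ge3$ and every $M>0$. For three identical players, the exceptional set is exactly the diagonal.

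**Keywords:** Learning Dynamics, Replicator Equation, Multiplicative Weights, Best-Response Cycles, Social Welfare

## 1 Introduction

When learning does not converge to an equilibrium, the quality of the equilibria may say little about the quality of play. A striking example is due to Kleinberg, Ligett, Piliouras and Tardos [11]. In their game, Asymmetric Cyclic Matching Pennies, the only Nash equilibrium has welfare below $3$. Yet for $M\ge7$, the replicator dynamics reaches the optimal welfare $M+1$ in the limit, from every fully mixed starting point off the diagonal.

Their proof combines several potential functions tailored to three identical players and one differential equation. It is natural to ask how much of the conclusion depends on these choices. Two obstacles arise. On a longer ring, several waves of strategy changes can circulate at once, and each extra wave costs welfare. With discrete steps, players overshoot, so that even identical players can switch in unison forever.

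In this paper we show that both kinds of behavior are confined to a set of measure zero.

### 1) Game definition and results summary

A *ring game* has $n\ge3$ players, numbered modulo $n$, each with strategies H and T. The utility of player $i$ depends on her own strategy and on that of player $i-1$. We assume that no player has a weakly dominant strategy. Each player then either strictly prefers to match her predecessor or strictly prefers to mismatch. The ring is *odd* or *even* according to the parity of the number of mismatchers.

An even ring has two pure equilibria. An odd ring has none. It has instead $2n$ pure profiles at which exactly one player wants to deviate, and these deviations link the profiles into a cycle, which we call the *$2n$-cycle*.

The main example is *Asymmetric Cyclic Matching Pennies*, in which every player has the payoffs of Figure 1. The game of [11] is the case $n=3$.

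| player $i$ \ player $i-1$ | H | T |
|---|---|---|
| H | $0$ | $1$ |
| T | $M$ | $0$ |

Figure 1: Payoffs to player $i$, where $M>0$.

The players learn by follow-the-regularized-leader (FTRL), a family that contains the replicator dynamics and multiplicative weights. We prove the following.

- In every ring game, almost every trajectory converges to the $2n$-cycle (odd rings) or to a pure equilibrium (even rings), with a rate determined by the regularizers (Theorem 3.6). No symmetry is needed, and steps need not be small.
- In the three-player game with a common regularizer, *every* fully mixed starting point off the diagonal converges, for every $M>0$ (Theorem 3.7). This contains the main theorem of [11].
- On longer rings the exceptional set must be larger than a curve. Its dimension is at least $n-2$ (Proposition 3.8).
- In Asymmetric Cyclic Matching Pennies, welfare tends to the optimum $\lfloor n/2\rfloor(M+1)$, and the total shortfall over all time is finite (Corollary 3.9). For odd $n$, the unique equilibrium has welfare below $n$.

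### 2) Related work: Best-response cycles.

The three-player game goes back to Jordan [10]. Gaunersdorfer and Hofbauer [6] analyzed its replicator dynamics for $M=1$, and [11] treats $M\ge7$. The $2n$-cycle is a sink equilibrium in the sense of Goemans, Mirrokni and Vetta [7].

Biggar and Papadimitriou [2] recently proved that, in any game, a sink equilibrium that is a cycle is an attractor of the replicator dynamics. They describe [11] as the most general earlier convergence result they know for Jordan's game. Abbadi, Laraki and Mertikopoulos [1] give a payoff condition for asymptotic stability under continuous-time FTRL, which also applies to Jordan's cycle. These theorems cover many games that ours does not, but they are local: they concern play that starts near the cycle. We show that on a ring the basin of attraction has full measure, in discrete as well as continuous time.

We borrow two ideas from this literature. One is to compare regularized learning with best-response play [6, 9]. The other is to study a cycle of best responses through a linear return map, as in Krishna and Sjöström [12] and in [2].

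### 3) Related work: Learning on rings and cyclic feedback.

The closest work on our class of games is by Czechowski and Piliouras [4]. For continuous-time FTRL, they prove a Poincaré–Bendixson theorem for trajectories that stay away from the boundary of the strategy space. Under a condition on the payoffs, they also show that time-averaged welfare is at least that of the worst equilibrium. We show that trajectories staying away from the boundary form a null set. In Asymmetric Cyclic Matching Pennies, we obtain the optimal welfare, without time averaging.

As [4] observes, learning on a ring is a monotone cyclic feedback system. The count of sign changes that we use is the discrete Lyapunov function of Mallet-Paret and Smith [13]. The positivity of compound matrices for such systems is known (see Weiss and Margaliot [16]), and applying the Perron–Frobenius theorem to compounds is the method of Gantmacher and Krein [5]. Arguments from the growth of area or volume appear in [14] for differential equations and in [3] for learning.

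Hirsch [8] and Wang, Yao and Zhang [15] describe almost all bounded orbits of strongly monotone flows. Our typical orbits are unbounded in the space of cumulative payoffs, and the main work of this paper is to control them.

## 2 Preliminaries

Let $x_i$ be the probability that player $i$ plays H. Let $\Delta_i(p)$ be her gain from playing H rather than T when $x_{i-1}=p$. This function is affine and nonconstant, with a zero $q_{i-1}\in(0,1)$. Let $\chi_i$ be the sign of its slope, and put $\delta=\chi_1\cdots\chi_n$. We set
$$d=2\ \text{ for odd rings }(\delta=-1),\qquad d=1\ \text{ for even rings }(\delta=1).$$

Player $i$ has a *regularizer* $h_i$. We assume that $h_i$ is continuous on $[0,1]$ and $C^2$ on $(0,1)$, that $h_i''>0$, and that $h_i$ is steep: $h_i'(0+)=-\infty$ and $h_i'(1-)=+\infty$. She keeps a score $y_i$ and plays $x_i=Q_i(y_i)$, where $Q_i=(h_i')^{-1}$. Individual learning rates are absorbed by scaling $h_i$. The scores follow either
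$$\dot y_i=\Delta_i(x_{i-1})\qquad\text{or}\qquad y_i(t_{k+1})=y_i(t_k)+\eta_k\,\Delta_i(x_{i-1}(t_k)).$$
In the second case $t_0=0$ and $t_{k+1}=t_k+\eta_k$, for a fixed sequence with $0<\eta_k\le\bar\eta$ and $\sum_k\eta_k=\infty$. The bound $\bar\eta$ is arbitrary. The entropic regularizer $x\ln x+(1-x)\ln(1-x)$ gives the replicator dynamics in the first case and multiplicative weights (Hedge) in the second.

We treat the two cases together. In continuous time, let $\mu$ be Lebesgue measure and put $\bar\eta=0$. In discrete time, all times belong to $\{t_k\}$, and $\mu$ gives mass $\eta_k$ to $t_k$.

Norms are maximum norms unless stated otherwise. The bounds implicit in $O(1)$ depend only on the game, the regularizers and $\bar\eta$. Rates are expressed through
$$\psi(a)=\max_i\max\{Q_i(-a),\,1-Q_i(a)\},$$
which decreases to $0$ as $a\to\infty$. For the entropic regularizer, $\psi(a)\le e^{-a}$.

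It is convenient to make every player a matcher. Define $\epsilon_0=1$ and $\epsilon_i=\chi_i\epsilon_{i-1}$ for $i\in\mathbb Z$, and put
$$z_i=\epsilon_i\,(y_i-h_i'(q_i)).$$
Then $z_{i+n}=\delta z_i$. We extend all state vectors and sign vectors to integer indices by this same rule. The map $x\mapsto z$ is a $C^1$ diffeomorphism from $(0,1)^n$ to $\mathbb R^n$, so it preserves null sets and Hausdorff dimension.

**Lemma 2.1.** *The dynamics has the form*
$$z_i(t)-z_i(s)=\int_{[s,t)}g_i(z_{i-1})\,d\mu, \tag{1}$$
*where each $g_i$ is bounded and $C^1$, with $g_i(0)=0$ and $g_i'>0$. The functions $\psi(a)$ and $|g_i(\pm a)-g_i(\pm\infty)|$ are integrable over $a\ge0$.*

*Proof.* Take $g_i(a)=\epsilon_i\Delta_i\big(Q_{i-1}(h_{i-1}'(q_{i-1})+\epsilon_{i-1}a)\big)$. It vanishes at $0$, and its derivative is $|\Delta_i'|\,Q_{i-1}'>0$. By Fubini's theorem,
$$\int_0^\infty(1-Q_i(y))\,dy=\int_{Q_i(0)}^1h_i'(x)\,dx<\infty .$$
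The other tail is symmetric. Since $\Delta_i$ is affine, the tails of $g_i$ are integrable too. ∎

Write $G=\max_i\sup|g_i|$. We identify a sign vector $\sigma\in\{\pm1\}^n$ with the pure profile in which $i$ plays H exactly when $\epsilon_i\sigma_i=1$. Player $i$ is *happy* if $\sigma_i=\sigma_{i-1}$, which says that she is best responding, and *unhappy* otherwise. Let $N(\sigma)$ be the number of unhappy players. Since $(-1)^{N(\sigma)}=\delta$, the least value of $N$ is $d-1$, and every other value exceeds $d$.

In an even ring, let $\mathcal C$ consist of the two profiles with $N=0$. In an odd ring, let $\mathcal C$ be the union of the $2n$ edges of the cube $[0,1]^n$ that form the $2n$-cycle. Its vertices are the profiles with $N=1$. At a vertex where $j$ is unhappy, its two edges have the coordinate directions $j-1$ and $j$.

The social welfare $SW(x)$ is the sum of the expected utilities.

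**Lemma 2.2.** *In Asymmetric Cyclic Matching Pennies, the optimal welfare is $OPT=\lfloor n/2\rfloor(M+1)$, and it is attained throughout $\mathcal C$. For odd $n$, the Nash equilibrium is unique and has welfare $nM/(M+1)$.*

*Proof.* At a pure profile, $n-N$ players mismatch their predecessors. Half of them earn $M$ and half earn $1$, so $SW=(M+1)(n-N)/2$. The first claim follows because $SW$ is affine in each coordinate.

Now let $n$ be odd. If $x_{i-1}\ne1/(M+1)$ at an equilibrium, then player $i$ plays a pure strategy, and going around the ring, so does everyone. This gives $N=0$, which is impossible. So the only equilibrium has all $x_i=1/(M+1)$, and each player earns $M/(M+1)$. ∎

## 3 Analysis

We follow the number of unhappy players in the sign vector of $z(t)$. This number never increases, so it has a final value $m$. In Subsection 3.1 we show that almost every trajectory is unbounded and has the least possible value, $m=d-1$. In Subsection 3.2 we show that every such trajectory converges to $\mathcal C$.

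The first step rests on two opposing facts. The dynamics expands $d$-dimensional area without bound. But a trajectory that keeps extra unhappy players forever must stay within a constant distance of finitely many subspaces of codimension $d$. Only a null set of trajectories can satisfy both. Proofs that are omitted or sketched here appear in full in the appendix.

### 3.1 Exceptional trajectories

**Cycling behavior**

A trajectory that reaches $z=0$ stays there. The other trajectories have the following structure.

**Lemma 3.1.** *Suppose $z(t)\neq0$ for all $t$. There are sign vectors $\sigma(t)$ with $\sigma_i(t)z_i(t)\ge0$, right-continuous and changing finitely often in bounded time, with the properties below. A change of $\sigma_i$ is called a flip of player $i$.*

(a) *When $i$ flips, $z_i=O(1)$.*

(b) *$N(\sigma(t))$ is nonincreasing. Let $m$ be its final value.*

(c) *If $m=n$, the trajectory is bounded.*

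(d) *If $0<m<n$, every player flips infinitely often. If also $N(\sigma(s))=m$, the flips after time $s$ can be listed chronologically, with ties suitably broken, so that each is made by an unhappy player whose successor is happy. In this list the flips of $i$ and $i-1$ alternate, and $i$ goes first exactly when she is unhappy in $\sigma(s)$.*

Deep inside the orthant with sign vector $\sigma$, the velocity is close to the vector $v(\sigma)$ given by
$$v_i(\sigma)=g_i(\sigma_{i-1}\cdot\infty).$$
The next lemma says that the accumulated error is bounded, however long the visit to the orthant lasts. For this we stop the clock near the mixed equilibrium, and define
$$\tau(t)=\mu\{r\in[0,t):\|z(r)\|\ge1\}.$$

**Lemma 3.2.** *If $\sigma(r)=\sigma$ for all $r\in[s,t)$, then $z(t)=z(s)+(\tau(t)-\tau(s))\,v(\sigma)+O(1)$.*

**Expansion and confinement**

Call a $d\times n$ or $n\times d$ matrix *minor-positive* if all its $d\times d$ minors are positive. An example is the matrix with entries $j^{\,i-1}$, for $1\le i\le d$ and $1\le j\le n$.

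**Theorem 3.3.** *Let $\mathcal L$ be a finite nonempty set of minor-positive $d\times n$ matrices. The starting points for which*
$$\liminf_{t\to\infty}|z_d(t)|<\infty\qquad\text{and}\qquad\sup_t\,\min_{L\in\mathcal L}\|Lz(t)\|<\infty$$
*form a null set.*

*Sketch.* Vary only the first $d$ coordinates of $z(0)$. The map from these coordinates to $Lz(t)$ is injective, and the first condition makes its Jacobian tend to infinity. The second condition bounds the area available to the images. ∎

The next theorem is the central step.

**Theorem 3.4.** *For each $\sigma$ with $d<N(\sigma)<n$, there is a minor-positive $d\times n$ matrix $L_\sigma$ with the following property. If a trajectory has $\sigma(s)=\sigma$ and final value $m=N(\sigma)$, then $L_\sigma z(s)=O(1)$.*

*Sketch.* The order of the flips need not be periodic. Nevertheless, if we group together the $k$-th flips of all players, Lemma 3.2 gives a linear recursion with bounded errors whose matrix $A$ depends only on $\sigma$. This matrix has a dominant $d$-dimensional invariant subspace, whose vectors have few sign changes. The velocity $v(\sigma)$ is fixed by $A$ and has many sign changes. It is therefore not dominant, which forces the dominant subspace to be expanding. If $z(s)$ had a large component in that subspace, this component would outgrow everything else, and the extra sign changes could not survive. ∎

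### 3.2 Convergence to the $2n$-cycle

**Lemma 3.5.** *There is a constant $c>0$ such that every unbounded trajectory $z(t)$ with $m=d-1$ satisfies $\operatorname{dist}(x(t),\mathcal C)\le\psi(ct)$ for all large $t$. In an even ring, $x(t)$ converges. In an odd ring, all $2n$ vertices of $\mathcal C$ are limit points of $x(t)$.*

*Sketch.* With one unhappy player, the players flip in cyclic order. Up to a bounded error, each gap between flips is a multiple of the sum of the previous $n-1$ gaps. Over two laps the multipliers have product $1$, whatever the payoffs are. Since $n-1\ge2$, large gaps grow geometrically. ∎

We can now prove the main theorem.

**Theorem 3.6.** *Fix a ring game with $n\ge3$ players, regularizers $h_1,\dots,h_n$, and either continuous time or a step sequence, as in Section 2. There is a constant $c>0$ such that, for Lebesgue-almost every $x(0)\in(0,1)^n$,*
$$\operatorname{dist}(x(t),\mathcal C)\le\psi(ct)\qquad\text{for all sufficiently large }t .$$
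*In an odd ring, play converges to the $2n$-cycle and has all its vertices as limit points. In an even ring, play converges to a pure Nash equilibrium.*

*Proof.* By Theorem 3.3, applied with any one minor-positive matrix, the bounded trajectories start in a null set. They include those that reach $0$ and, by Lemma 3.1(c), those with $m=n$.

Suppose $d<m<n$. Player $d$ flips infinitely often, so $\liminf|z_d(t)|<\infty$. Theorem 3.4 gives $L_{\sigma(s)}z(s)=O(1)$ for all large $s$. By Theorem 3.3, applied to the set of all the matrices $L_\sigma$, these trajectories also start in a null set.

Every remaining trajectory is unbounded and has $m=d-1$, so Lemma 3.5 applies. ∎

For three identical players we can identify the null set.

**Theorem 3.7.** *Consider Asymmetric Cyclic Matching Pennies with $n=3$, any $M>0$, and $h_1=h_2=h_3$. In continuous or discrete time, the conclusion of Theorem 3.6 holds for $x(0)\in(0,1)^3$ if and only if $x_1(0),x_2(0),x_3(0)$ are not all equal.*

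On longer rings, no curve can contain all the exceptions.

**Proposition 3.8.** *In the setting of Theorem 3.6, the starting points from which $x(t)$ does not converge to $\mathcal C$ form a set of Hausdorff dimension at least $n-d$.*

Finally, we return to welfare.

**Corollary 3.9.** *Consider Asymmetric Cyclic Matching Pennies with any $n\ge3$ and $M>0$. For almost every starting point, and for every off-diagonal one in the setting of Theorem 3.7,*
$$SW(x(t))\to OPT\qquad\text{and}\qquad\int_{[0,\infty)}\big(OPT-SW(x(t))\big)\,d\mu<\infty .$$
*For the replicator dynamics and multiplicative weights, the shortfall decays exponentially in $t$. For odd $n$, the limiting welfare is $\frac{(n-1)(M+1)^2}{2nM}$ times that of the unique Nash equilibrium.*

*Proof.* The function $SW$ is Lipschitz and equals $OPT$ on $\mathcal C$. So the shortfall is eventually at most a constant times $\psi(ct)$. Its $\mu$-integral is finite because $\psi$ is decreasing and integrable and the steps are bounded. The ratio comes from Lemma 2.2. ∎

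## 4 Conclusions

The advantage of learning over equilibrium found in [11] does not depend on having three players, a large $M$, a particular regularizer, or infinitesimal steps. On any ring, the best-response structure alone determines the set that almost every trajectory approaches.

We have not bounded the time that passes before the rate in Theorem 3.6 takes effect, which depends on the starting point. Theorem 3.7 shows that the dimension bound of Proposition 3.8 is attained for three identical players, but we have not determined the dimension in general. Our arguments also use exact expected payoffs and a single predecessor for each player.

## A Omitted proofs

### A.1 Exceptional trajectories

**Proof of Lemma 3.1.** In continuous time, the zeros of each $z_i$ are isolated, by an argument from [11]. If they accumulated at $t^*$, then by Rolle's theorem so would those of $z_{i-1},z_{i-2},\dots$, giving $z(t^*)=0$. Let $\sigma_i(t)$ be the sign of $z_i$ just after $t$. When $i$ flips, $z_i=0$. Just before the flip $z_i$ was moving toward $0$, so $i$ was unhappy.

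In discrete time, choose any $\sigma(0)$ compatible with $z(0)$, and flip $i$ at $t_{k+1}$ exactly when $\sigma_i(t_k)z_i(t_{k+1})<0$. This requires $\sigma_i(t_k)\,g_i(z_{i-1}(t_k))<0$, so $i$ was unhappy. It also gives $|z_i(t_{k+1})|\le\bar\eta G$. This proves (a).

For (b), consider one change of the sign vector. If everyone was unhappy, $N$ cannot increase. Otherwise pick a happy player $j$, who does not flip, and carry out the flips one at a time in the order $j-1,j-2,\dots,j-n+1$. Each player flips before her predecessor is changed, so she is still unhappy when she flips. Such a flip leaves $N$ unchanged if her successor is happy, and lowers $N$ by $2$ otherwise.

For (c), if everyone is always unhappy, then each $z_i$ always moves toward $0$ and overshoots by at most $\bar\eta G$.

For (d), break ties as in (b). Since $N$ no longer drops, a flip of $i$ requires $i$ to be unhappy, and a flip of $i-1$ requires $i$ to be happy. Either flip reverses the status of $i$, and no other flip affects it. This gives the alternation and identifies who goes first.

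By alternation, it remains to show that the flips do not stop. Note first that
$$\text{no coordinate of } z \text{ vanishes at all large times.}\tag{2}$$
Otherwise, by (1), the previous coordinate would do so too, and hence all of them would. Now suppose the flips stop. Choose an unhappy $i$ whose predecessor is happy. Then $|z_{i-1}|$ is nondecreasing, and by (2) it is eventually bounded away from $0$. So $\sigma_iz_i\to-\infty$, a contradiction. ∎

**Proof of Lemma 3.2.** On $[s,t)$, each $z_i$ is monotone and keeps its weak sign, so $|z_i|$ is monotone. The times in $[s,t)$ with $\|z\|<1$ therefore form an interval, and they contribute at most $2+\bar\eta G$ in absolute value to (1). Let $J$ be the set of remaining times, so that $\mu(J)=\tau(t)-\tau(s)$. It suffices to prove
$$\int_J\max_i|g_i(z_{i-1})-v_i(\sigma)|\,d\mu=O(1).\tag{3}$$

Put $\kappa=\min_{i,\pm}|g_i(\pm1)|$. For $a\ge0$, put
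$$\phi(a)=\mathbf 1[a<1]+\max_{i,\pm}|g_i(\pm a)-g_i(\pm\infty)| .$$
This function is bounded, nonincreasing and integrable. Let $J_i=\{r\in[s,t):|z_{i-1}(r)|\ge1\}$. At times in $J_i$, the monotone function $z_i$ has speed at least $\kappa$. So for each integer $l\geq0$, the times in $J_i$ with $l\le|z_i|<l+1$ have measure at most $1/\kappa+\bar\eta$. Hence
$$\int_{J_i}\phi(|z_i|)\,d\mu\le(1/\kappa+\bar\eta)\sum_{l\ge0}\phi(l)=O(1).$$

Let $S=\sum_{i=1}^n\mathbf 1_{J_i}\,\phi(|z_i|)$, and consider a time in $J$. If all $|z_i|\ge1$, the integrand of (3) is at most $S$. Otherwise some $i$ has $|z_{i-1}|\ge1>|z_i|$. Then $S\ge1$, while the integrand is at most $2G$. In both cases the integrand is at most $(1+2G)S$, and (3) follows. ∎

The next two proofs use compound matrices. For an $n\times d$ matrix $W$, let $\omega(W)$ be the vector of its $d\times d$ minors, indexed by the $d$-element subsets of $\{1,\dots,n\}$. For a square matrix $A$, let $A^{(d)}$ be the matrix of its $d\times d$ minors. The Cauchy–Binet formula gives $\omega(AW)=A^{(d)}\omega(W)$ and $(AB)^{(d)}=A^{(d)}B^{(d)}$. The eigenvalues of $A^{(d)}$, with multiplicity, are the products of $d$ eigenvalues of $A$ with distinct indices.

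For $n$-periodic coefficients $b_i\ge0$, define the matrix $R(b)$ by $(R(b)w)_i=b_iw_{i-1}$, where $w_0=\delta w_n$ as always. An *$i$-move* takes a $d$-element set that contains $i-1$ but not $i$ (modulo $n$) and replaces $i-1$ by $i$. Let $\Gamma(b)$ have entry $b_i$ in position $(I,I')$ if an $i$-move takes $I'$ to $I$, and zeros elsewhere.

**Lemma A.1.** *We have $(\mathrm{Id}+R(b))^{(d)}=\mathrm{Id}+\Gamma(b)+\Gamma_2(b)$, where the entries of $\Gamma_2(b)$ are nonnegative and homogeneous of degree two in $b$. Any $d$-element set can be reached from any other by moves.*

*Proof.* For $d=1$ we have $\delta=1$, and both claims are immediate, with $\Gamma_2=0$.

For $d=2$, let $W$ have columns $w,w'$, and put $\omega_{ij}=w_iw_j'-w_jw_i'$. For $1\le i<j\le n$, the corresponding minor of $(\mathrm{Id}+R(b))W$ is
$$\omega_{ij}+b_i\,\omega_{i-1,j}+b_j\,\omega_{i,j-1}+b_ib_j\,\omega_{i-1,j-1}.$$
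Here $\omega_{ll}=0$, and $\omega_{0l}=\omega_{ln}$ because $\delta=-1$. This gives the formula.

From any pair, we can advance one element until the two are adjacent. We can rotate an adjacent pair by $\{i,i+1\}\to\{i,i+2\}\to\{i+1,i+2\}$. Finally, advancing the front element of an adjacent pair produces any desired gap. ∎

We record a consequence. Let $W(t)$ solve
$$W(t)=W(0)+\int_{[0,t)}R(b)\,W\,d\mu,\tag{4}$$
with coefficients $b_i(t)\ge0$ that are continuous in $t$. Then $\omega=\omega(W)$ satisfies $\dot\omega=\Gamma(b)\omega$ in continuous time. In discrete time, each step multiplies $\omega$ by $(\mathrm{Id}+R(\eta_kb))^{(d)}$. So if $\omega(0)\ge0$, then every $\omega_I$ is nondecreasing, and
$$\omega_I(t)\ge\int_{[0,t)}b_i\,\omega_{I'}\,d\mu\quad\text{whenever an $i$-move takes $I'$ to $I$.}\tag{5}$$

The difference of two trajectories $z,\tilde z$ solves an equation of the form (4), with
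$$b_i=\int_0^1g_i'\big(az_{i-1}+(1-a)\tilde z_{i-1}\big)\,da.$$

**Proof of Theorem 3.3.** Put $B(t)=\int_{[0,t)}g_{d+1}'(z_d)\,d\mu$. If $|z_d(s)|\le C$, then $|z_d|\le C+G$ on $[s,s+1)$, a set of $\mu$-measure at least $1$. Since $g_{d+1}'$ is positive and continuous, the first hypothesis implies $B(t)\to\infty$.

For a positive integer $K$, let $E_K$ be the Borel set of starting points for which $B(t)\to\infty$ and $\min_{L\in\mathcal L}\|Lz(t)\|\le K$ for all $t$. It suffices to show that $E_K$ is null.

Fix the last $n-d$ coordinates of $z(0)$. Let $p\in\mathbb R^d$ be the first $d$ coordinates, and write $z(t)=\Phi_t(p)$. The map $\Phi_t$ is $C^1$, and its derivative $W(t)$ solves (4) with $b_i=g_i'(z_{i-1})$. Initially the minor indexed by $\{1,\dots,d\}$ is $1$ and the others are $0$. Applying (5) to the $(d+1)$-move from this set shows that some minor of $W(t)$ is at least $B(t)$. Let $\ell>0$ be the smallest $d\times d$ minor of any matrix in $\mathcal L$. By Cauchy–Binet,
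$$\det D(L\Phi_t)(p)\ge\ell B(t)\qquad(L\in\mathcal L).$$

Next, $L\Phi_t$ is injective. Indeed, $\Phi_t(p)-\Phi_t(\tilde p)=\widetilde W(t)(p-\tilde p)$, where $\widetilde W$ solves (4) with the coefficients for the difference of the two trajectories, and $\widetilde W(0)=W(0)$. All minors of $\widetilde W(t)$ are nonnegative and one is at least $1$. So $\det(L\widetilde W(t))>0$.

Let $E$ be the set of $p$ for which the starting point lies in $E_K$. The change of variables formula gives
$$\ell\int_EB(t)\,dp\le\sum_{L\in\mathcal L}\int_{\{\|L\Phi_t(p)\|\le K\}}\det D(L\Phi_t)\,dp\le|\mathcal L|\,(2K)^d .$$
As $t\to\infty$, monotone convergence shows that $E$ is null in $\mathbb R^d$. By Fubini's theorem, $E_K$ is null. ∎

**Proof of Theorem 3.4.** Subtract a constant from the clock so that $\tau(s)=0$, and list the later flips as in Lemma 3.1(d). Let $s_i^k$ be the time of the $k$-th flip of player $i$, with $s_i^0=s$. Define
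$$v^k=v\big((-1)^k\sigma\big),\qquad \xi_i^k=z_i(s_{i-1}^k)-\tau(s_{i-1}^k)\,v_i^k .$$
In particular, $\xi^0=z(s)$.

*Step 1: A linear recursion.* Since neighbors alternate, only $O(1)$ flips occur between $s_{i-1}^k$ and $s_{i-1}^{k+1}$. Throughout $[s_{i-1}^k,s_{i-1}^{k+1})$, player $i-1$ has sign $(-1)^k\sigma_{i-1}$. Applying Lemma 3.2 a bounded number of times gives
$$z_i(t)=\xi_i^k+\tau(t)\,v_i^k+O(1)\qquad(s_{i-1}^k\le t\le s_{i-1}^{k+1}).\tag{6}$$

Let $\nu_i=1$ if player $i-1$ is happy in $\sigma$, and $\nu_i=0$ otherwise. By alternation, the time $t=s_{i-1}^{k+1}$ lies between $s_{i-2}^{k+\nu_i}$ and $s_{i-2}^{k+\nu_i+1}$. At this time $z_{i-1}=O(1)$. So (6), applied to $i-1$ and then to $i$, gives
$$\tau(t)=-\frac{\xi_{i-1}^{k+\nu_i}}{v_{i-1}^{k+\nu_i}}+O(1),\qquad \xi_i^{k+1}=\xi_i^k-\tau(t)\,(v_i^{k+1}-v_i^k)+O(1).$$
Therefore
$$\xi_i^{k+1}=\xi_i^k+c_i^k\,\xi_{i-1}^{k+\nu_i}+O(1),\qquad c_i^k=\frac{v_i^{k+1}-v_i^k}{v_{i-1}^{k+\nu_i}} .\tag{7}$$
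The numerator and denominator of $c_i^k$ both have sign $(-1)^{k+1}\sigma_{i-1}$, so $c_i^k>0$. These coefficients are $n$-periodic in $i$ and $2$-periodic in $k$.

To solve (7) for $\xi^{k+1}$, first update all coordinates with $\nu_i=0$ simultaneously. There is at least one. Then update the other coordinates one at a time, in cyclic order, starting after an index with $\nu_i=0$. This gives $\xi^{k+1}=A_k\xi^k+O(1)$. Here $A_k$ is a product of matrices $\mathrm{Id}+R(b)$ with $b\geq 0$, and for each $i$ some factor has $b_i>0$.

Put $A=A_1A_0$, which depends only on $\sigma$. The vectors $v^k$ satisfy (7) with no error term. Hence
$$\xi^{2k+2}=A\xi^{2k}+O(1),\qquad Av^0=v^0 .\tag{8}$$

*Step 2: The dominant subspace.* By Lemma A.1, $A^{(d)}$ is a product of matrices that are entrywise at least $\mathrm{Id}$, so it dominates each of them entrywise. It thus has a positive diagonal and a positive entry for every move, and is therefore primitive. By the Perron–Frobenius theorem, it has a simple positive eigenvalue that exceeds all others in modulus, with positive left and right eigenvectors.

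Order the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. The Perron eigenvalue is $\lambda_1\cdots\lambda_d$, and its strict dominance gives $|\lambda_d|>|\lambda_{d+1}|$. Let $\mathbb R^n=U\oplus V$ be the $A$-invariant splitting in which $U$ belongs to $\lambda_1,\dots,\lambda_d$.

If the columns of $W$ form a basis of $U$, then $A^{(d)}\omega(W)=\lambda_1\cdots\lambda_d\,\omega(W)$. So $W$ is minor-positive, after negating a column if necessary. The same argument for the transpose of $A$ gives a minor-positive $d\times n$ matrix $L_\sigma$ with kernel $V$.

*Step 3: The dominant subspace is expanding.* Let $P$ be the closed orthant containing $v^0$. Its sign vector is a shift of $\sigma$, so it has $N>d$. We claim that
$$U\cap P=\{0\}.\tag{9}$$

If $d=1$, the orthant prescribes both signs, whereas the coordinates of a nonzero vector in $U$ all have the same strict sign.

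If $d=2$, the sign vector changes at least twice along $1,\dots,n$, so its signs alternate at some $i<j<l$. With $\omega=\omega(W)$, every $w\in U$ satisfies
$$\omega_{jl}w_i-\omega_{il}w_j+\omega_{ij}w_l=0 .$$
For $w\in P$ the three terms have the same weak sign, so all of them vanish. Then $w_i=w_j=0$, and $\omega_{ij}\neq0$ forces $w=0$. This proves (9).

The spectra of $A$ on $U$ and $V$ are disjoint, so the eigenvector $v^0$ lies in one of these subspaces. By (9) it lies in $V$. Therefore $|\lambda_{d+1}|\ge1$.

*Step 4: Confinement.* Choose $|\lambda_{d+1}|<\rho_1<\rho_2<\rho_3<|\lambda_d|$, so that $\rho_1>1$. Choose norms on the two subspaces with $|Aw|\ge\rho_3|w|$ on $U$ and $|Aw|\le\rho_1|w|$ on $V$. By (8), there is a positive constant $C$, independent of the trajectory and of $s$, such that the components of $\xi^{2k}$ satisfy
$$|\xi_U^{2k+2}|\ge\rho_3|\xi_U^{2k}|-C,\qquad|\xi_V^{2k+2}|\le\rho_1|\xi_V^{2k}|+C .$$

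Suppose that $|\xi_U^0|>C/(\rho_3-\rho_2)$. By induction $|\xi_U^{2k}|\ge\rho_2^k|\xi_U^0|$, while $\rho_1^{-k}|\xi_V^{2k}|$ stays bounded. So $\|\xi^{2k}\|\to\infty$, and a subsequence of $-\xi^{2k}/\|\xi^{2k}\|$ converges to a nonzero vector $w\in U$.

On the other hand, for $k\ge1$, player $i$ flips at some time $t$ between $s_{i-1}^{2k}$ and $s_{i-1}^{2k+1}$. There (6) gives $-\xi_i^{2k}=\tau(t)v_i^0+O(1)$, with $\tau(t)\ge0$. So $-\xi^{2k}$ stays within a bounded distance of $P$, and hence $w\in P$. This contradicts (9).

We conclude that $\xi_U^0=O(1)$, and so $L_\sigma z(s)=L_\sigma\xi_U^0=O(1)$. ∎

### A.2 Convergence to the $2n$-cycle

**Proof of Lemma 3.5.** Suppose first that the ring is even, so $m=0$. Eventually there are no flips, and every $|z_i|$ is nondecreasing. By (2), every $|z_i|$ is then bounded away from $0$ for large $t$, and by (1) they all tend to infinity. Hence $z(t)/t\to v(\sigma)$, where $\sigma$ is the final sign vector. This proves the lemma for even rings.

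Now let the ring be odd, so $m=1$. Eventually the players flip one at a time in cyclic order. Number these flips by consecutive integers so that flip $j$ is made by player $j$ modulo $n$. Let $s_j$ be its time, and put $\theta_j=\tau(s_j)$ and $D_j=\theta_j-\theta_{j-1}\ge0$.

Player $j$ is happy on $[s_{j-n},s_{j-1})$ and unhappy on $[s_{j-1},s_j)$. Let $\alpha_j$ and $\beta_j$ be the values of $|v_j(\sigma(t))|$ on these two intervals. By Lemmas 3.1(a) and 3.2,
$$|z_j(t)|=\begin{cases}\alpha_j\,(\tau(t)-\theta_{j-n})+O(1),& s_{j-n}\le t\le s_{j-1},\\ \beta_j\,(\theta_j-\tau(t))+O(1),& s_{j-1}\le t\le s_j.\end{cases}\tag{10}$$
Comparing the two expressions at $t=s_{j-1}$ gives
$$D_j=r_j\,(D_{j-1}+\dots+D_{j-n+1})+O(1),\qquad r_j=\alpha_j/\beta_j .\tag{11}$$

After $n$ flips all signs are reversed, so $\alpha_{j+n}=\beta_j$ and $\beta_{j+n}=\alpha_j$. Thus any $2n$ consecutive $r_j$ have product $1$. Since $n\ge3$, equation (11) implies
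$$D_{j+1}\ge r_{j+1}D_j-O(1),\qquad D_{j+2}\ge r_{j+2}(r_{j+1}+1)D_j-O(1).\tag{12}$$
Use the second inequality once and then the first $2n-2$ times. This gives
$$D_{j+2n}\ge(1+1/r_{j+1})D_j-O(1)\ge(1+2\gamma)D_j-C$$
for positive constants $\gamma$ and $C$.

The trajectory is unbounded, so by (10) the gaps $D_j$ are unbounded, and one of them exceeds $C/\gamma$. From that index on, every $2n$-th gap grows geometrically. By (12), $D_j\to\infty$ along all indices.

Below, the positive constants $c_1,\dots,c_4$ do not depend on the trajectory, although the meaning of "large" does. For large $j$ we have $D_{j+2n}\ge(1+\gamma)D_j$ and $D_{j+1}\ge c_1D_j$. Summing geometric series gives $D_j\ge c_2\theta_j$ for large $j$. Also, (11) gives $\theta_j\le(1+r_j)\theta_{j-1}+O(1)$. Hence
$$\min\{D_{j-1},D_j\}\ge c_3\theta_j\qquad\text{for large } j.$$

Let $t\in[s_{j-1},s_j)$, with $j$ large. Every player other than $j-1$ and $j$ is happy and last flipped no later than $s_{j-2}$. Moreover, one of $\tau(t)-\theta_{j-1}$ and $\theta_j-\tau(t)$ is at least $D_j/2$. So (10) gives
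$$|z_i(t)|\ge c_4\theta_j\ge c_4\tau(t)$$
for all players $i$, except possibly one of $j-1$ and $j$. In particular $\|z(t)\|\ge1$ at all large times, so $t-\tau(t)$ is eventually constant.

Take $c=c_4/2$. For large $t$, every coordinate of $x(t)$ is within $\psi(ct)$ of the corresponding coordinate of the pure profile $\sigma(t)$, with the same possible exception. The edges at $\sigma(t)$ in directions $j-1$ and $j$ both belong to $\mathcal C$, so the distance bound follows.

Finally, near the middle of $[s_{j-1},s_j)$ there is no exceptional coordinate, since both $\tau(t)-\theta_{j-1}$ and $\theta_j-\tau(t)$ tend to infinity there. As $\sigma(t)$ runs through the whole cycle, all $2n$ vertices are limit points. ∎

**Proof of Theorem 3.7.** The diagonal is invariant and has positive distance from $\mathcal C$, which proves one direction. For the other, $m$ is $1$ or $3$. So by Lemmas 3.1(c) and 3.5, it suffices to show that an off-diagonal trajectory is unbounded.

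Suppose it is bounded. In this proof, indices are simply $3$-periodic. Put $w_i=y_i-y_{i+1}$. By the mean value theorem, the velocity of $w_i$ is $-b_iw_{i-1}$, where $0<b_-\le b_i\le b_+$ for constants $b_\pm$. Consider the convex function
$$\Psi(w)=\frac12\sum_iw_i^2+\frac{b_+}{2b_-}\max_iw_i^2 .$$

Let $j$ maximize $|w_j|$. Since $w_1+w_2+w_3=0$, the other two coordinates have weak sign opposite to $w_j$, and $|w_j|=|w_{j-1}|+|w_{j+1}|$. The vector $w+(b_+/b_-)w_je_j$ is a subgradient of $\Psi$, where $e_j$ is the $j$-th unit vector. Its inner product with the velocity is
$$b_j|w_jw_{j-1}|+b_{j+1}|w_{j+1}w_j|-b_{j-1}|w_{j-1}w_{j+1}|+\frac{b_+}{b_-}\,b_j|w_jw_{j-1}| .$$
The first two terms sum to at least $b_-w_j^2$, and the last two have a nonnegative sum. So the inner product is at least $\gamma\Psi(w)$ for a constant $\gamma>0$.

By convexity, in both continuous and discrete time,
$$\Psi(w(t))\ge\Psi(w(0))+\gamma\int_{[0,t)}\Psi(w)\,d\mu\ge(1+\gamma t)\,\Psi(w(0)).$$
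Since $w(0)\ne0$, this contradicts boundedness. ∎

**Proof of Proposition 3.8.** Let $\mathcal K$ be the set of vectors $Wp$, where $W$ is a minor-positive $n\times d$ matrix and $p\ne0$. This is an open cone. The first $d$ coordinates of a vector in $\mathcal K$ cannot all vanish. A trajectory that enters $\mathcal K$ stays there, because its difference from the zero trajectory solves (4), and (4) preserves minor-positivity.

Next, if $x$ is close enough to $\mathcal C$, then $z\in\mathcal K$. For $d=1$ this is immediate. For $d=2$, near the edge in direction $j$, the numbers $z_{j+1},\dots,z_{j+n-1}$ have the same strict sign. Shifting indices preserves minor-positivity, since $\omega_{0l}=\omega_{ln}$, so we may take $j=1$. Put $w_i=iz_i$ for $2\le i\le n$, and $w_1=-\Lambda z_2$. For large $\Lambda$, the matrix with columns $z,w$ is minor-positive.

Now fix a minor-positive $W$ and any $a\in\mathbb R^n$, and start at $z(0)=a+Wp$. The sets
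$$Z_t=\{p\in\mathbb R^d:z(t)\notin\mathcal K\}$$
are closed and decrease with $t$. They are bounded, because $a+Wp\in\mathcal K$ when $\|p\|$ is large.

They are also nonempty. By (1), the first $d$ coordinates of $z(t)$ are an invertible linear function of $p$ plus a bounded continuous function of $p$. By Brouwer's fixed point theorem, they vanish for some $p$, and this $p$ lies in $Z_t$.

Hence some $p$ lies in every $Z_t$. Its trajectory never enters $\mathcal K$, so it does not converge to $\mathcal C$. The exceptional set therefore meets every translate of the column space of $W$. It has a linear image equal to $\mathbb R^{n-d}$, so its Hausdorff dimension is at least $n-d$. ∎
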